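# What Deep Linear RNNs Compute: A Complete Depth–Width Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Lizaire, Rizvi-Martel, Dupuis and Rabusseau showed that adding a layer to a linear recurrent neural network (RNN) of hidden size $n>1$ strictly enlarges its class of functions. We determine the classes in this hierarchy. A linear filter with $d$ inputs and $m$ outputs is a limit of real linear RNNs of hidden size $n$ and depth $L$ if and only if it satisfies three rank bounds and one bound on its non-real poles. This decides every inclusion between the closed classes of two architectures. Each such limit is computed exactly with $d+m-2$ more units per layer, and this number is optimal. The rank bounds remain necessary for arbitrary continuous recurrent cells.

## 1 Introduction

A stack of linear recurrent layers computes a linear filter, but it does not reduce to one layer of the same size. Lizaire et al. (2026, Theorem 1) made this precise. They proved that $\mathcal H_{\rm RNN}(n,L)\subsetneq\mathcal H_{\rm RNN}(n,L+1)$ for $n>1$, where $\mathcal H_{\rm RNN}(n,L)$ is the set of hidden-state maps of linear RNNs with hidden size $n$ and depth $L$. Their separating function is a delayed copy of one input coordinate. They remark that depth might bring gains other than memory.

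That theorem does not say which functions belong to each level, or how architectures of different hidden sizes compare. We address both questions for any number of inputs and outputs. Our results are the following.

- We give necessary and sufficient conditions for a filter to be approximated arbitrarily well with hidden size $n$ and depth $L$ (Theorem 1). They yield the full inclusion order among architectures (Corollary 1), of which the strict hierarchy is one case.
- We show that exact computation costs at most $d+m-2$ more units per layer than approximation, and that this bound is attained (Theorem 2). For scalar filters, the conditions therefore describe the class exactly.
- We show that, at even hidden size, nonlinear cells approximate no more linear filters than linear cells do (Theorem 3). The strict hierarchy also extends to ReLU RNNs.

**Related work.** The closest result is due to Bao et al. (2025, Theorem 4.1). They treat scalar inputs and outputs with complex diagonal, or diagonalizable, recurrences. They place the class of size $(n,L)$ between the one-layer classes of sizes $L(n-1)+1$ and $nL$, and show that the first size cannot be raised. They do not decide which filters between these two classes are computed. We decide this for unrestricted real recurrences, and we treat vector signals, for which approximation and exact computation differ.

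Turek et al. (2020) rewrote a stacked RNN as one layer with a block bidiagonal matrix and a delayed output. Together with classical realization theory, their observation gives the necessity of our rank bounds for linear RNNs. The main content of Theorem 1 is the converse.

Factoring systems through invariant subspaces is classical (Bart et al., 1980; Van Dooren and Dewilde, 1981), as is adding states when minimal factorization fails (Zuidwijk, 1997). Our genericity step is a real version of the fact that a generic monic complex matrix polynomial splits into linear factors (Gohberg et al., 1982). We also borrow two devices used for narrow feedforward networks (Kidger and Lyons, 2020): units that carry inputs and partial outputs, and linearization of an activation by rescaling. Lower bounds through the Borsuk–Ulam theorem follow DeVore et al. (1989); Qureshi (2026) applies that method to summaries of recurrent histories.

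## 2 Preliminaries

**Notation.** The input and output dimensions $d,m\ge1$ are fixed, and $n,L\geq 1$. Matrices are real unless stated otherwise, and $\lambda-A$ means $\lambda I-A$. A *filter* is a sequence $G=(G_k)_{k\ge0}$ of $m\times d$ matrices. It maps inputs $x_1,x_2,\dots$ to outputs $y_t=\sum_{s\le t}G_{t-s}x_s$. We write $G(z)=\sum_kG_kz^k$ and set $G_k=0$ for $k<0$.

**Models.** We use the model of Lizaire et al. (2026), followed by a readout so that different hidden sizes can be compared.

**Definition 1 (RNN).** An RNN of hidden size $n$, depth $L$ and entrywise activation $\sigma$ has initial states $h_0^{(l)}\in\mathbb R^n$ and computes
$$h_t^{(l)}=\sigma\big(V_lh_{t-1}^{(l)}+U_lh_t^{(l-1)}+b^{(l)}\big),\qquad h_t^{(0)}=x_t,\qquad y_t=Wh_t^{(L)}+b^{\rm out}.$$
It is *linear* if $\sigma$ is the identity.

The output of a linear RNN is its response to the zero input plus the output of the filter
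$$G(z)=W(I-zV_L)^{-1}U_L\cdots(I-zV_1)^{-1}U_1.\tag{1}$$
Biases and initial states affect only the first term, so they do not help to compute or approximate a filter.

**Definition 2 (continuous stack).** A continuous stack of size $(n,L)$ has fixed initial states and computes $h_t^{(l)}=\phi_{l,t}(h_{t-1}^{(l)},h_t^{(l-1)})\in\mathbb R^n$ and $y_t=\psi_t(h_t^{(L)})$, where $\phi_{l,t}$ and $\psi_t$ are arbitrary continuous maps.

This includes GRUs and RNNs with continuous activations. It excludes connections that bypass the hidden states.

## 3 Theoretical Results

**Definition 3.** $\mathcal F(n,L)$ is the set of filters of the form (1). Its closure under convergence of each coefficient $G_k$ is $\overline{\mathcal F}(n,L)$.

Thus $\overline{\mathcal F}(n,L)$ consists of the filters that linear RNNs of size $(n,L)$ approximate arbitrarily well on bounded inputs of every fixed length.

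### 3.1 Approximation by Linear RNNs: Three Ranks and a Pole Count

For a filter $G$, define
$$\rho_{\rm in}=\operatorname{rank}\begin{pmatrix}G_0\\G_1\\\vdots\end{pmatrix},\qquad\rho_{\rm out}=\operatorname{rank}\begin{pmatrix}G_0&G_1&\cdots\end{pmatrix},\qquad\delta_L=\operatorname{rank}\,(G_{i+j+1-L})_{i,j\ge0}.$$
If $\delta_L$ is finite, then $G(z)$ is rational. We then let $\nu$ be the number of its non-real poles. These are counted, with multiplicity, as roots of the least common denominator of all minors of $G(z)$.

**Theorem 1.** *A filter $G$ belongs to $\overline{\mathcal F}(n,L)$ if and only if*
$$\text{(a) }\ \rho_{\rm in},\rho_{\rm out}\le n,\qquad\text{(b) }\ \delta_L\le nL,\qquad\text{(c) }\ \nu\le2L\lfloor n/2\rfloor.$$
*If these conditions hold and $\sum_k\|G_k\|<\infty$, there are approximants $G'\in\mathcal F(n,L)$ with $\sum_k\|G_k-G'_k\|$ arbitrarily small and with every $V_l$ of spectral radius less than one.*

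The last statement gives approximation uniformly over all sequence lengths. By Theorem 1, the least hidden size that approximates a nonzero rational filter at depth $L$ is
$$\max\Big\{\rho_{\rm in},\ \rho_{\rm out},\ \lceil\delta_L/L\rceil,\ 2\lceil\nu/(2L)\rceil\Big\}.$$

Condition (a) comes from the first and last layers, and depth does not relax it. Condition (b) measures memory. Condition (c) counts oscillating modes. It follows from (b) when $n$ is even and is a separate constraint when $n$ is odd.

**Sketch of proof.** For sufficiency, realize a delayed version of $G$ on $\mathbb R^{nL}$. Conditions (a) and (b) give a chain of subspaces of dimensions $n,2n,\dots,nL$, along which a signal advances at most one step at a time. Condition (c) gives a chain of real invariant subspaces. After a small perturbation the two chains are complementary, and their intersections are the layers. See Appendix A.2.

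**Corollary 1.** *$\overline{\mathcal F}(n,L)\subseteq\overline{\mathcal F}(n',L')$ if and only if*

1. $n'\ge\min\{n,\max(d,m)\}$,
2. $n'L'\ge nL+\max(L'-L,0)\min(n,d,m)$, *and*
3. $L'\lfloor n'/2\rfloor\ge L\lfloor n/2\rfloor$.

In particular, $\overline{\mathcal F}(n,L)\subsetneq\overline{\mathcal F}(n,L+1)$. This gives the strictness in the theorem of Lizaire et al., extends it to $n=1$, and shows that it survives approximation.

For $N\ge n\ge\max(d,m)$, the corollary says that size $(n,L)$ approximates all one-layer networks of size $N$ exactly when
$$N\le nL-(L-1)\min(d,m).$$
For $d=m=1$ this is the threshold that Bao et al. found in their setting.

### 3.2 Exact Computation by Linear RNNs: The Cost of Extra Channels

We next determine how much width is needed to replace a limit of networks by a single network.

**Theorem 2.** *Let $\kappa=d+m-2$. For all $n$ and $L$,*
$$\overline{\mathcal F}(n,L)\subseteq\mathcal F(n+\kappa,L).$$
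*If $n\ge2\kappa L$, there is a filter $G\in\overline{\mathcal F}(n,L)$ such that $G\in\mathcal F(n',L)$ implies $n'\ge n+(1-1/L)\kappa$. Hence $\kappa$ cannot be replaced by a smaller integer when $L>\kappa$ and $n\ge2\kappa L$.*

The overhead does not grow with the width, the depth or the degree of the filter. For $d=m=1$ it is zero, so the criteria of Theorem 1 and Corollary 1 hold for the classes $\mathcal F(n,L)$ themselves.

For example, scalar classes satisfy $\mathcal F(n,L)\subseteq\mathcal F(2,L(n-1))$ for $n\ge2$. Every scalar filter of size $(n,L)$ is thus computed with $O(nL)$ parameters in place of $\Theta(n^2L)$. Lizaire et al. (2026, Theorem 2) showed the parameter efficiency of depth for the copy function.

**Sketch of proof.** We distribute a minimal realization over the layers and add units that carry inputs upward and accumulate outputs. These units create unwanted poles, which connections between them cancel. A suitable distribution saves two carrying units per layer. For the lower bound, we exhibit a filter that forces $(L-1)(d-1)$ unobservable dimensions and $(L-1)(m-1)$ further unreachable ones. See Appendix A.4.

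### 3.3 Nonlinear Cells: The Same Rank Bounds

A family of networks *approximates* $G$ if, for every $T$ and $\varepsilon>0$, some member has output error less than $\varepsilon$ on all inputs in $[-1,1]^{dT}$. Errors are measured in the maximum norm. An activation is *admissible* if it is continuous and has a nonzero derivative at some point.

**Theorem 3.** *If continuous stacks of size $(n,L)$ approximate $G$, then (a) and (b) hold. If $G\in\overline{\mathcal F}(n,L)$, then RNNs of size $(n,L)$ with any given admissible activation approximate $G$. For even $n$, all these families therefore approximate the same filters.*

**Sketch of proof.** The states $h_t^{(l)}$ with a fixed value of $t+l$ separate earlier inputs from later outputs, and they have $nL$ coordinates in total. If (b) fails, the Borsuk–Ulam theorem gives two inputs that agree on these states but require different outputs. See Appendix A.5.

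**Corollary 2.** *For every admissible activation and all $n,L\ge1$, some RNN of size $(n,L+1)$ computes a function that no continuous stack of size $(n,L)$ computes. For ReLU RNNs, the hidden-state classes satisfy $\mathcal H_{\rm RNN}(n,L)\subsetneq\mathcal H_{\rm RNN}(n,L+1)$.*

## 4 Examples

**Copy task.** The filter $z^pI_d$ has $\rho_{\rm in}=\rho_{\rm out}=d$, $\delta_L=d(p+L)$ and $\nu=0$. It is approximable exactly when $dp\le L(n-d)$. Below this threshold, every continuous stack has worst-case error at least $1$, which is the error of always outputting zero (Appendix A.5). For the task tested by Lizaire et al., with $d=5$ and $p=8$, the thresholds over all sequence lengths are $n=45,25,15,10$ at depths $1,2,4,8$.

**Oscillations.** The scalar filter $(1+z^2/4)^{-3}$ has $\delta_2=\delta_3=\nu=6$. Three linear layers of two units compute it. Two linear layers of three units cannot approximate it.

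**A limit that is not attained.** For $n\ge4$, consider $y_t=(x_{t-2n+2})_1+(x_t)_2$. Two linear layers of size $n$ approximate it, but exact computation at depth two requires size $n+1$. This is the case $d=2$, $m=1$, $L=2$ of Appendix A.4.3.

## 5 Conclusion

Three ranks and a pole count determine which filters a deep linear RNN can approximate. They determine the width needed for exact computation in the scalar case, and up to an optimal additive constant in general. We have not determined the exact width of each individual multichannel filter within that range, nor bounded the size of the weights.

## A Proofs of Theoretical Results

### A.1 Preliminaries for Proofs

A *realization* of a matrix series $F(\lambda)=\sum_{j\ge0}P_j\lambda^{-j-1}$ is a triple $(A,B,C)$ with $F=C(\lambda-A)^{-1}B$, that is, $P_j=CA^jB$. Its reachable space is $R=\sum_jA^j\operatorname{Im}B$ and its unobservable space is $O=\bigcap_j\ker CA^j$. We use these standard facts (Kailath, 1980, Chapter 6).

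- **(R1)** The least dimension of a realization is the rank of $(P_{i+j})_{i,j\ge0}$. A realization is minimal if and only if $R$ is the whole space and $O=0$. All minimal realizations are similar. Every realization induces a minimal one on $R/(R\cap O)$.
- **(R2)** In a minimal realization, the characteristic polynomial of $A$ is the monic least common denominator of all minors of $F$. The minimal polynomial of $A$ is the monic least common denominator of the entries of $F$.

For a filter $G$, put $F_L(\lambda)=\lambda^{-L}G(1/\lambda)$. A minimal realization of $F_L$ has dimension $\delta_L$, and its matrix $A$ has $\nu$ non-real eigenvalues. It satisfies $\operatorname{rank}B=\rho_{\rm in}$, $\operatorname{rank}C=\rho_{\rm out}$ and
$$CA^jB=0\qquad(0\le j\le L-2).\tag{2}$$

A *grading* for an operator $A$ on $X$ is a decomposition $X=X_1\oplus\dots\oplus X_L$ with $AX_l\subseteq X_l\oplus X_{l+1}$, where $X_{L+1}=0$. The summands are called layers and may be zero. A functional is *supported* on a set of layers if it vanishes on the others. A realization is *layered* if it has a grading with $\operatorname{Im}B\subseteq X_1$ and with $C$ supported on $X_L$.

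Write $V_l$ and $U_l$ for the diagonal and subdiagonal blocks of $A$, and $U_1$ and $W$ for the blocks of $B$ and $C$. A layered realization then has transfer function
$$W(\lambda-V_L)^{-1}U_L\cdots(\lambda-V_1)^{-1}U_1.$$
Comparing with (1), and padding small layers with zeros, gives the linear form of the observation of Turek et al. (2020).

**Lemma 1.** *$G\in\mathcal F(n,L)$ if and only if $F_L$ has a layered realization with $L$ layers of dimension at most $n$.*

### A.2 Proof of Theorem 1

**Necessity.** Conditions (a) and (b) hold on $\mathcal F(n,L)$ by (1), Lemma 1 and (R1). They assert that certain finite minors vanish, so they pass to the closure.

For (c), let $G^{(s)}\to G$ with $G^{(s)}\in\mathcal F(n,L)$. Let $\chi_s$ be the polynomial $\prod_l\det(\lambda-V_l^{(s)})$, scaled so that its coefficient vector has norm one. It has at most $2L\lfloor n/2\rfloor$ non-real roots. Along a subsequence, $\chi_s\to\chi\ne0$. By Hurwitz's theorem, $\chi$ obeys the same bound.

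By (R1) and (R2), the product of $\chi_s$ with any minor of $F_L^{(s)}$ is a polynomial. As Laurent series in $1/\lambda$, these products converge coefficientwise. So $\chi$ clears the denominators of all minors of $F_L$, which gives (c).

**Sufficiency.** Start from a minimal realization $(A,B,C)$ of $F_L$.

*Step 1: make the real eigenvalues simple.* We use the rank-one shift of Brauer (1952). Let $wA=aw$, with $a$ real and $w$ a nonzero real row vector. Reachability gives $b\in\operatorname{Im}B$ with $wb=1$. The matrix $A+\varepsilon bw$ agrees with $A$ on the invariant hyperplane $\ker w$ and acts as $a+\varepsilon$ on the quotient. It therefore moves one copy of $a$ and fixes the other eigenvalues.

The perturbation has range in $\operatorname{Im}B$, so it leaves every space $\sum_{i\le j}A^i\operatorname{Im}B$ unchanged. Hence it preserves reachability and (2). Finitely many arbitrarily small shifts make all real eigenvalues simple.

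Now enlarge the dimension to $nL$, which (b) allows. Append to $A$ a diagonal block with new, distinct eigenvalues in $(-1,1)$, and extend $B$ and $C$ by zeros. This does not change the transfer function. The matrix $A$ now has $nL-\nu$ simple real eigenvalues. Every sufficiently close real matrix thus has at most $\nu$ non-real eigenvalues.

*Step 2: build a chain from input to output.* We construct subspaces $0=S_0\subset S_1\subset\dots\subset S_L=\mathbb R^{nL}$ with
$$\dim S_l=ln,\qquad AS_l\subseteq S_{l+1}\ \ (l<L),\qquad\operatorname{Im}B\subseteq S_1,\qquad S_{L-1}\subseteq\ker C.\tag{3}$$
Let $K_l=\bigcap_{j=0}^{L-1-l}\ker CA^j$, with $K_L=\mathbb R^{nL}$. Since $\operatorname{rank}C\le n$, we have $\dim K_l\ge ln$. Also $K_l+AK_l\subseteq K_{l+1}$.

By (2) and $\operatorname{rank}B\le n$, there is a space $S_1$ of dimension $n$ between $\operatorname{Im}B$ and $K_1$. Suppose that $S_l\subseteq K_l$ has been chosen, with $l<L$. Since $AS_{l-1}\subseteq S_l$,
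$$\dim(S_l+AS_l)\le\dim S_l+\dim(S_l/S_{l-1})=(l+1)n.$$
So we can choose $S_{l+1}$ of dimension $(l+1)n$ between $S_l+AS_l$ and $K_{l+1}$. This proves (3).

*Step 3: put the invariant subspaces in general position.* Complexify the $S_l$. Let $\mathcal E$ be the vector space of complex matrices that map $S_l$ into $S_{l+1}$ for all $l<L$. Call a member of $\mathcal E$ *bad* if, for some $1\le l<L$, it has an invariant subspace of codimension $ln$ that meets $S_l$ nontrivially. Both requirements are algebraic conditions on the pair (matrix, subspace). Since Grassmannians are projective, the bad set is Zariski closed.

To see that it is not all of $\mathcal E$, let $D=\operatorname{diag}(1,\dots,nL)$ and let $Z$ be an $nL\times n$ matrix. For $l\le L$, each maximal minor of $(Z,DZ,\dots,D^{l-1}Z)$ is a nonzero polynomial in $Z$. Indeed, the choice $Z_{ik}=i^{l(k-1)}$ makes it a Vandermonde determinant up to sign.

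Fix $Z$ at which none of these minors vanishes. The column spaces form a chain of dimensions $ln$, and $D$ maps each into the next. Each meets every coordinate subspace of complementary dimension trivially. All invariant subspaces of $D$ are coordinate subspaces. A change of basis taking this chain to $(S_l)$ therefore turns $D$ into a member of $\mathcal E$ that is not bad.

The space $\mathcal E$ has a real basis, and a nonzero polynomial cannot vanish on a real open set. So there are real matrices $A'\in\mathcal E$, arbitrarily close to $A$, that are not bad.

*Step 4: form the layers.* By Step 1 and (c), $A'$ has at most $L\lfloor n/2\rfloor$ pairs of non-real eigenvalues. Its characteristic polynomial is thus a product of $L$ real polynomials of degree $n$. A real Schur form, ordered accordingly, gives real invariant subspaces
$$\mathbb R^{nL}=M_0\supset M_1\supset\dots\supset M_L=0,\qquad\operatorname{codim}M_l=ln.$$
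By Step 3, $S_l\oplus M_l=\mathbb R^{nL}$ for all $l$.

Put $X_l=S_l\cap M_{l-1}$. Then $S_l=S_{l-1}\oplus X_l$, so $\dim X_l=n$ and $S_l=\bigoplus_{i\le l}X_i$. Counting dimensions gives $M_l=\bigoplus_{i>l}X_i$. With $S_{L+1}=S_L$, we obtain
$$A'X_l\subseteq S_{l+1}\cap M_{l-1}=X_l\oplus X_{l+1}.$$
By (3), the realization $(A',B,C)$ is layered. Lemma 1 gives a filter in $\mathcal F(n,L)$, which tends to $G$ as the perturbations in Steps 1 and 3 are made small.

**Stable filters.** If $\sum_k\|G_k\|<\infty$, then $F_L$ has no pole with $|\lambda|\ge1$. By (R2), the initial matrix $A$ has spectral radius less than one. Padding and small perturbations preserve this property. Near any such matrix, powers satisfy a uniform geometric bound, so the coefficient sequence depends continuously on the matrix in the $\ell^1$ norm. Finally, the eigenvalues of each $V_l$ are eigenvalues of $A'$. ∎

### A.3 Proof of Corollary 1

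**Sufficiency.** The matrix defining $\delta_{L+1}$ is obtained from the one defining $\delta_L$ by adding a block column of rank $\rho_{\rm in}$. It is also obtained by adding a block row of rank $\rho_{\rm out}$. Hence
$$\delta_L\le\delta_{L+1}\le\delta_L+\min(\rho_{\rm in},\rho_{\rm out}).$$
Let $r=\min(n,d,m)$. By Theorem 1, every $G\in\overline{\mathcal F}(n,L)$ satisfies
$$\rho_{\rm in}\le\min(n,d),\quad\rho_{\rm out}\le\min(n,m),\quad\delta_{L'}\le nL+\max(L'-L,0)\,r,\quad\nu\le2L\lfloor n/2\rfloor.\tag{4}$$
Conditions 1–3 and Theorem 1 then give $G\in\overline{\mathcal F}(n',L')$.

**Necessity.** It suffices to attain each bound in (4) within $\overline{\mathcal F}(n,L)$. We pad the following filters with zero rows and columns. Their degrees follow from (R2), and their membership from Theorem 1.

- For $k=\min(n,d)$, the row $(1,z,\dots,z^{k-1})$ has $\rho_{\rm in}=k$ and $\delta_L=L+k-1\le nL$. The analogous column attains the bound on $\rho_{\rm out}$.
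- The $r\times r$ filter $\operatorname{diag}(z^{L(n-r)},1,\dots,1)$ has $\delta_{L'}=nL+(L'-L)r$. This attains the third bound when $L'\ge L$.
- Let $G(z)=\prod_{i=1}^{nL}(1-a_iz)^{-1}$, where the $a_i$ are nonzero, closed under conjugation, and exactly $2L\lfloor n/2\rfloor$ of them are non-real. For $L'\le L$ we have $F_{L'}=\lambda^{nL-L'}/\prod_i(\lambda-a_i)$, so $\delta_{L'}=nL$. This attains the third bound when $L'\le L$, and the fourth bound. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Two constructions

The first lemma realizes a scalar function without extra units. Orders of growth refer to $\lambda\to\infty$.

**Lemma 2.** *Let $q_1,\dots,q_k$ be real monic polynomials of degrees $w_l\ge1$. Suppose that the indices $l$ with $w_l$ even are consecutive. Then every real function $p/(q_1\cdots q_k)=O(\lambda^{-k})$, with $p$ a polynomial, has a layered realization with layer dimensions $w_1,\dots,w_k$.*

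*Proof.* Split the layers into groups. Each layer of odd dimension forms its own group. The layers of even dimension form consecutive pairs, with at most one left alone. The *budget* of a group is the sum of $w_l-1$ over its layers.

At most one budget is odd, and $\deg p$ is at most the total budget. We can therefore write $p$ as a product of real polynomials, one per group, with degrees within the budgets: assign the irreducible quadratic factors first and the linear factors afterwards.

The companion form gives a pair $(V_l,v_l)$ with
$$(\lambda-V_l)^{-1}v_l=(1,\lambda,\dots,\lambda^{w_l-1})^\top/q_l.$$
A single layer thus realizes any numerator within its budget. For a pair, use the transposed form in the second layer. A connecting matrix $U$ then gives
$$\sum_{0\le i<w_{l+1},\ 0\le j<w_l}U_{ij}\lambda^{i+j}\big/(q_lq_{l+1}),$$
which again covers every numerator within the budget. Connecting the groups in series proves the lemma. ∎

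The second lemma turns a graded realization into a layered one. Write $b_j$ for the columns of $B$ and $c_i$ for the rows of $C$.

**Lemma 3.** *Suppose that $F=C(\lambda-A)^{-1}B=O(\lambda^{-L})$ and that $A$ has a grading $X_1,\dots,X_L$. Let $\alpha\ne\gamma$ be real numbers that are not eigenvalues of $A$. Let $a_j,o_i\in\{0,\dots,L-1\}$ be such that*

- *$(A-\alpha)^{a_j}b_j$ lies in the layers $l\le a_j+1$, and*
- *$c_i(A-\gamma)^{o_i}$ is supported on the layers $l\ge L-o_i$.*

*Then $F$ has a layered realization whose layer $l$ has dimension*
$$\dim X_l+\#\{j:l\le a_j\}+\#\{i:l>L-o_i\}.$$

*Proof.* For $a=a_j$, consider the map
$$(\beta_1,\dots,\beta_{a+1})\mapsto\sum_l(A-\alpha)^{a+1-l}\beta_l$$
from $X_1\oplus\dots\oplus X_{a+1}$ to itself. It is block triangular with invertible diagonal blocks, so it is onto. Together with the transposed argument, this gives vectors $\beta_{j,l}\in X_l$ and functionals $\omega_{i,l}$ supported on $X_l$ such that
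$$b_j=\sum_{l=1}^{a_j+1}(A-\alpha)^{-(l-1)}\beta_{j,l},\qquad c_i=\sum_{l=L-o_i}^{L}\omega_{i,l}(A-\gamma)^{-(L-l)}.\tag{5}$$

Add a unit $u_{j,l}$ to each layer $l\le a_j$, and a unit $v_{i,l}$ to each layer $l>L-o_i$. Let $u_{j,0}$ be the $j$th input and put $v_{i,L-o_i}=0$. With $\xi$ the state in $X$, define a new system by the transfer equations
$$(\lambda-\alpha)u_{j,l}=u_{j,l-1},\qquad(\lambda-A)\xi=\sum_{j,l}\beta_{j,l}u_{j,l-1},\qquad(\lambda-\gamma)v_{i,l}=v_{i,l-1}+\omega_{i,l-1}\xi.$$
Its $i$th output is $v_{i,L}+\omega_{i,L}\xi$. This system is layered, so its transfer function $\hat F$ is $O(\lambda^{-L})$.

Fix $i$ and $j$. Put $\varphi_{l,l'}(\lambda)=(\lambda-\alpha)^{l-1}(\lambda-\gamma)^{L-l'}$. By (5),
$$F_{ij}-\hat F_{ij}=\sum_{l,l'}\omega_{i,l'}\big(\varphi_{l,l'}(A)^{-1}-\varphi_{l,l'}(\lambda)^{-1}\big)(\lambda-A)^{-1}\beta_{j,l}.$$
For any polynomial $\varphi$, the matrix $(\varphi(\lambda)-\varphi(A))(\lambda-A)^{-1}$ is polynomial in $\lambda$. Every $\varphi_{l,l'}$ in the sum divides $\Phi=(\lambda-\alpha)^{a_j}(\lambda-\gamma)^{o_i}$. Hence $F_{ij}-\hat F_{ij}=g/\Phi$ for a polynomial $g$. This difference is $O(\lambda^{-L})$, so $\deg g\le a_j+o_i-L$.

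If this bound is negative, then $g=0$. Otherwise, the polynomials
$$(\lambda-\alpha)^{a_j-l}(\lambda-\gamma)^{o_i-L+l},\qquad L-o_i\le l\le a_j,$$
form a basis of the polynomials within the bound, because they vanish to distinct orders at $\alpha$. Thus there are real numbers $\theta_l$ with
$$F_{ij}-\hat F_{ij}=\sum_{l=L-o_i}^{a_j}\theta_l(\lambda-\alpha)^{-l}(\lambda-\gamma)^{-(L-l)}.$$
A connection of weight $\theta_l$ from $u_{j,l}$ to $v_{i,l+1}$ adds exactly the $l$th term to entry $(i,j)$. It changes no other entry and keeps the system layered. Adding these connections for all $i,j$ proves the lemma. ∎

#### A.4.2 Inclusion

Let $G\in\overline{\mathcal F}(n,L)$ be nonzero. Let $(A,B,C)$ be a minimal realization of $F=F_L$ on a space $X$. By Theorem 1, $N=\dim X\le nL$, and the characteristic polynomial of $A$ has at most $L\lfloor n/2\rfloor$ irreducible quadratic factors.

*Step 1: decompose the state space.* Let $\mu_1$ be the minimal polynomial of $A$. By (R2), the polynomial matrix $\mu_1F$ is nonzero at every root of $\mu_1$. After generic real changes of input and output coordinates, $F_{11}$ therefore has denominator $\mu_1$ in lowest terms. These changes can be absorbed in $U_1$ and $W$.

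Put $Y_1=\mathbb R[A]b_1$ and $Y'=\bigcap_j\ker c_1A^j$. Both $\dim Y_1$ and $\operatorname{codim}Y'$ are at most $\deg\mu_1$. By (R1), the quotient $Y_1/(Y_1\cap Y')$ has dimension $\deg\mu_1$. Hence $X=Y_1\oplus Y'$.

If $Y'\ne0$, the projections of $b_2,\dots,b_d$ generate $Y'$ under $A$. A generic linear combination of them is annihilated by no proper divisor of the minimal polynomial of $A|_{Y'}$. After a change of the input coordinates $2,\dots,d$, we may assume this of the projection $b_2'$ of $b_2$. The cyclic decomposition theorem now gives
$$X=Y_1\oplus Y_2\oplus\dots\oplus Y_r,\qquad Y'=Y_2\oplus\dots\oplus Y_r,\qquad Y_2=\mathbb R[A]b_2',$$
where $Y_s$ is cyclic with minimal polynomial $\mu_s$ and $\mu_{s+1}$ divides $\mu_s$. If $Y'=0$, take $r=1$.

*Step 2: distribute the factors.* We split $Y_2,\dots,Y_r$ into cyclic summands called *pieces*. We then assign to layers the real irreducible factors, with multiplicity, of the minimal polynomials of $Y_1$ and of the pieces. We require the following.

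- **(P1)** Each layer receives total degree at most $n$, and each piece occupies an interval of layers.
- **(P2)** $Y_1$ occupies the layers $1,\dots,k$ for some $k$. Those in which it has even degree are consecutive.
- **(P3)** Each piece of $Y_2$ starts in a layer $l\le k+1$.

Suppose that $n$ is even. The pieces are $Y_2,\dots,Y_r$. Arrange $nL$ slots in order, $n$ per layer, and fill them with the factors of $\mu_1,\mu_2,\dots$ in turn. A quadratic takes two slots. For each $\mu_s$, first place one linear factor if the number of slots used so far is odd. Then place its quadratics, and then its remaining linear factors.

If a linear factor is needed and $\mu_s$ has none, skip one slot. By divisibility, no later $\mu_{s'}$ has a linear factor either. So this happens at most once, and only when $N$ is odd, in which case $N<nL$ leaves room for it. No quadratic straddles two layers, and $Y_1$ has degree $n$ in every layer before its last. Properties (P1)–(P3) follow.

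Suppose that $n$ is odd. Split each $Y_s$ with $s\ge2$ into its part with real eigenvalues and its part with non-real eigenvalues. The nonzero parts are the pieces. First list the quadratic factors of $\mu_1,\mu_2,\dots$ in this order, and place $(n-1)/2$ per layer, starting from layer 1. They fit by (c).

Every layer now has an odd, hence positive, number of free slots. List the linear factors in the same order and fill the free slots, again starting from layer 1. They fit because $N\le nL$. This gives (P1).

Say that the quadratic factors of $\mu_1$ end in layer $k'$ and its linear factors in layer $k''$, with the value $0$ if there are none. Then $k=\max(k',k'')$. The degree of $Y_1$ is odd in the layers $l<k''$ and even in the layers $l>k''$, which gives (P2). The pieces of $Y_2$ start no later than layers $k'+1$ and $k''+1$, which gives (P3).

*Step 3: choose a grading.* Fix distinct real numbers $\alpha,\gamma$ that are not eigenvalues of $A$. The function $(\lambda-\gamma)^{L-k}F_{11}$ is $O(\lambda^{-k})$ and has denominator $\mu_1$ in lowest terms. By (2), it is realized by $A$, $b_1$ and $c_1(A-\gamma)^{L-k}$, restricted to $Y_1$.

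By (P2) and Lemma 2, it also has a layered realization with the $k$ layer dimensions assigned to $Y_1$. Both realizations have dimension $\deg\mu_1$, so they are minimal and similar. This gives a grading of $Y_1$ in which $b_1$ lies in layer 1 and $c_1(A-\gamma)^{L-k}$ is supported on layer $k$. That functional also vanishes on $Y'$.

Next consider a piece with generator $v$ that occupies the layers $s,\dots,t$. Let $f_l$ be the product of its factors assigned to layer $l$. Define its part in layer $l$ to be
$$\{g(A)f_{l-1}(A)\cdots f_s(A)v:\ \deg g<\deg f_l\}.$$
Division with remainder shows that these spaces form a grading of the piece, with $v$ in layer $s$. For the pieces of $Y_2$, take as generators the components of $(A-\alpha)^kb_2'$. They are generators because $A-\alpha$ is invertible.

The direct sum of all these gradings is a grading of $X$ with $\dim X_l\le n$. By (P2) and (P3), the vector $(A-\alpha)^kb_2$ lies in the layers $l\le k+1$ whenever $d\ge2$.

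*Step 4: count the added units.* Apply Lemma 3 with
$$a_1=0,\qquad o_1=L-k,\qquad a_2=\min(k,L-1)\ \text{ if }d\ge2.$$
Set all other $a_j$ and $o_i$ equal to $L-1$, a value for which the hypotheses hold trivially.

A layer $l\le k$ gains at most $(d-1)+(m-1)=\kappa$ units. If $d\ge2$, a layer $l>k$ gains at most $(d-2)+m=\kappa$ units. If $d=1$, then $X=Y_1$, so a layer $l>k$ has at most $m\le n+\kappa$ units in total. By Lemma 1, $G\in\mathcal F(n+\kappa,L)$.

#### A.4.3 Optimality

Assume $n\ge2\kappa L$. Define the entries of $G(z)$, for $i,j\ge2$, by
$$G(z)_{11}=z^{(n-1)L},\qquad G(z)_{1j}=z^{(j-2)L},\qquad G(z)_{i1}=z^{(i-2)L},\qquad G(z)_{ij}=0.$$
Let $N=nL$, and let $J$ be the shift on $\mathbb R^N$ with $Je_s=e_{s+1}$ and $Je_N=0$. Since $N>\kappa L$, the function $F_L$ is realized by $J$ together with
$$b_1=e_1,\qquad b_j=e_{N+1-(j-1)L},\qquad c_1=e_N^\top,\qquad c_i=e_{(i-1)L}^\top.$$
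This realization is minimal, so $\delta_L=nL$ and $\nu=0$. Also $n\ge\kappa+1\ge\max(d,m)$. Theorem 1 gives $G\in\overline{\mathcal F}(n,L)$.

Suppose that $G\in\mathcal F(n',L)$. Then $n'\ge n$ by (b), and we may assume $n'\le n+\kappa$. Take a layered realization $(\hat A,\hat B,\hat C)$ with all layers of dimension $n'$. Let $R$ and $O$ be its reachable and unobservable spaces. By (R1), there is a surjection $\pi:R\to\mathbb R^N$ with kernel $R\cap O$ such that $\pi\hat A=J\pi$ and $\pi\hat b_j=b_j$. The excess dimension is
$$\Delta=(n'-n)L=\dim(R\cap O)+\operatorname{codim}R\le\kappa L.$$

The last layer $M$ is invariant under $\hat A$. So $\pi(M\cap R)$ is invariant under $J$, and its dimension is at least $n'-\Delta\ge\kappa L$. Every invariant subspace of $J$ is spanned by a final segment of the standard basis. Hence $\pi(M\cap R)$ contains the last $(d-1)L$ basis vectors.

Let $Q\subseteq R$ be spanned by the vectors $\hat A^s\hat b_j$ with $0\le s\le L-2$ and $2\le j\le d$. Their images under $\pi$ are distinct vectors among those last $(d-1)L$ basis vectors. Thus $\dim Q=(L-1)(d-1)$ and $\pi(Q)\subseteq\pi(M\cap R)$.

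The space $Q$ lies in the first $L-1$ layers, so $Q\cap M=0$. The kernel of $\pi$ on $Q\oplus(M\cap R)$ therefore has dimension at least $\dim Q$. This shows that
$$\dim(R\cap O)\ge(L-1)(d-1).$$

Transposing the realization and reversing its layers gives a layered realization for $G^\top$. This is the same filter with $d$ and $m$ exchanged. The new reachable and unobservable spaces are $O^\perp$ and $R^\perp$, so the same argument gives
$$\operatorname{codim}R\ge\dim(O^\perp\cap R^\perp)\ge(L-1)(m-1).$$
Adding the two inequalities yields $(n'-n)L\ge(L-1)\kappa$. If $L>\kappa$, the integer $n'-n$ is then at least $\kappa$. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

**Necessity.** Fix $s\ge L$ and a continuous stack. In each case below, some inputs are free and all others are zero. The listed outputs depend on the free inputs only through a continuous map $\Theta$ into $\mathbb R^c$.

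1. The input $x_1$ is free, the outputs are $y_1,\dots,y_s$, and $\Theta=h_1^{(1)}$. Here $c=n$.
2. The inputs $x_1,\dots,x_s$ are free, the output is $y_s$, and $\Theta=h_s^{(L)}$. Here $c=n$.
3. The inputs $x_1,\dots,x_s$ are free, the outputs are $y_{s+1-L+i}$ for $0\le i<s$, and $\Theta=(h_{s+1-l}^{(l)})_{l=1}^L$. Here $c=nL$.

For case 3, use induction on $t+l$. A state with $t+l>s+1$ is determined by states with index sum $t+l-1$ and, if $l=1$, by an input that is zero.

The filter $G$ maps the free inputs to the listed outputs by a matrix $\Gamma$. Up to the order of columns, $\Gamma$ is a truncation of the matrix defining $\rho_{\rm in}$, $\rho_{\rm out}$ or $\delta_L$, respectively. In case 3, for instance, the coefficient of $x_{s-j}$ in $y_{s+1-L+i}$ is $G_{i+j+1-L}$.

If (a) or (b) fails, then $\operatorname{rank}\Gamma>c$ in one of the cases for large $s$. Choose a subspace $E$ of dimension $c+1$ on which $\Gamma$ is injective, and put
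$$\eta=\min\{\|\Gamma x\|_\infty:\ x\in E,\ \|x\|_\infty=1\}>0.$$
The Borsuk–Ulam theorem states that a continuous map from the $c$-sphere to $\mathbb R^c$ agrees on some pair of antipodal points. So $\Theta(x)=\Theta(-x)$ for some $x\in E$ with $\|x\|_\infty=1$. The listed outputs of the stack agree on $x$ and $-x$, while the targets differ by $2\Gamma x$. The error on one of the two inputs is therefore at least $\eta$. Neither $\eta$ nor the sequence length depends on the stack.

For the copy filter $z^pI_d$, take case 3 with $s=p+L$. Then $\Gamma$ is a permutation matrix of size $d(p+L)$, so $\eta=1$ whenever $d(p+L)>nL$.

**Sufficiency.** Let $\sigma'(u_0)\ne0$ and put
$$\sigma_\varepsilon(u)=\frac{\sigma(u_0+\varepsilon u)-\sigma(u_0)}{\varepsilon\,\sigma'(u_0)}.$$
As $\varepsilon\to0$, this function tends to the identity uniformly on compact sets. Replace the identity by $\sigma_\varepsilon$ in a linear RNN. By induction on $t+l$, the outputs converge to those of the linear RNN uniformly on $[-1,1]^{dT}$.

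The affine change of state $h\mapsto\sigma(u_0)+\varepsilon\sigma'(u_0)h$ turns this network into an RNN of the same size with activation $\sigma$. So these RNNs approximate every filter in $\overline{\mathcal F}(n,L)$. For even $n$, condition (c) follows from (b), and Theorem 1 gives the last assertion of Theorem 3. ∎

**Corollary 2.** The last filter of Appendix A.3, taken at depth $L+1$, lies in $\overline{\mathcal F}(n,L+1)$ and has $\delta_L=n(L+1)>nL$. On some fixed sequence length, every continuous stack of size $(n,L)$ therefore has error at least $\eta>0$. An RNN of size $(n,L+1)$ with the given activation achieves error less than $\eta$. Its function is computed by no such stack. Its hidden-state map is not computed at depth $L$ either, since the same readout could then be applied.

For ReLU, hidden states at times $t\ge1$ are nonnegative. An added layer with $U=I$, $V=0$ and zero bias thus reproduces them. This gives the inclusion $\mathcal H_{\rm RNN}(n,L)\subseteq\mathcal H_{\rm RNN}(n,L+1)$, and the preceding paragraph shows that it is strict. ∎
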